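\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\res}{Res}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\title{A min-max proof of the isolation theorem for algebraic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maaz and Strzebo\'nski turn algebraic programs into polynomial programs at the cost of one new variable per algebraic function. Their reduction rests on an isolation theorem: over a connected set on which the resultants of a polynomial with its derivatives are nonzero, the real roots form continuous branches, each singled out by fixed signs of the derivatives. Their proof combines a delineability result with Thom's Lemma. We give a self-contained proof that uses neither. To each sign vector we attach a nested minimum and maximum of the polynomial and its derivatives. One short induction shows that this expression has a single zero, where it changes sign. The zero is then automatically continuous in the parameters, and connectedness shows that it is the required branch. The proof needs no complex roots, implicit function theorem, root bounds, or gluing of local branches.
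\end{abstract}

\maketitle

\section{Introduction}

We study the real solutions $z$ of an equation
\[
p(z,x)=c_d(x)z^d+\dots+c_1(x)z+c_0(x)=0,
\]
where $x\in\R^n$, $d\geq 1$, and the $c_i$ are real polynomials. A continuous solution $z=f(x)$ is an \textit{algebraic function}, and $p$ is a \textit{defining polynomial} for it. An optimization or feasibility problem built from such functions is an \textit{algebraic program}. Throughout, derivatives are taken in $z$, and $p^{(i)}$ is the $i$-th derivative of $p$.

To remove $f$ from a program, \citet{ms} replace it by a variable $z$ and impose $p(z,x)=0$. They exclude the unwanted roots by prescribing the signs of $p',\dots,p^{(d)}$. Their main theoretical result \citep[Theorem 3]{ms} says that these signs identify one continuous branch over each connected component of the set where $p$ has nonzero resultant with all of $p',\dots,p^{(d)}$. We call it the \textit{isolation theorem}, and state it in full as Theorem~\ref{thm:main}. The purpose of this paper is to simplify its proof.

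\subsection{Related Literature}

The proof of \citet{ms} is brief on the page because it quotes two results. The first is a \textit{delineability} lemma \citep[Lemma 3.6]{strz}: over a connected open set where the leading coefficient and the discriminant are nonzero, the real roots are given by finitely many ordered continuous functions. The second is Thom's Lemma, which implies that distinct real roots of a univariate polynomial give different sign vectors to its derivatives.

Delineability underlies the cylindrical algebraic decomposition of \citet{collins}, and is usually proved in three steps. One continues each real root to nearby parameters, shows that no other real roots appear, and glues the local branches. The first two steps can be done with continuity of the complex roots and conjugation \citep[Chapter 5]{bpr}. For simple roots, they can instead be done with the implicit function theorem, a locally uniform root bound, and compactness. A recent account of the gluing step is in \citet[Lemma 3.4]{mbm}. Combining delineability with Thom's Lemma is also classical; see \citet[Chapter 2]{vdd}.

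The work closest to ours is that of \citet{glm} on \textit{virtual roots}. They extend the root with prescribed derivative signs to a continuous function on all monic polynomials of degree $d$, whose value is always a root of the polynomial or of a derivative (their Proposition 3.5). Our function $\rho_\sigma$ is this virtual root, and the idea of following a root after it ceases to be real is theirs. They construct it by minimizing $|p|$ over recursively defined intervals. Continuity comes from an $\varepsilon$--$\delta$ argument with several cases, and a root bound handles the unbounded intervals. They later derive a rule that compares the virtual root with any real number (their Proposition 3.11(b)). We go in the opposite direction: we write the comparison rule as one continuous formula, and take that formula as the definition. Minima and maxima of polynomials were used for a related purpose by \citet{mahe}, to truncate a polynomial at a root.

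\subsection{Outline of the Idea}

The number of solutions of $p=0$ varies with $x$, and this is what makes them awkward to track. We will pass to an equation that always has exactly one solution. The square root shows how.

\begin{example}
Let $p=z^2-x$, and suppose we want the root at which $p'=2z$ is positive. Consider
\[
G(z,x)=\min(2z,\;z^2-x).
\]
For every real $x$, this has the same sign as $z-\rho(x)$, where $\rho(x)=\sqrt{\max(x,0)}$. We can tell that $\rho$ is continuous without this formula, since $\rho(x)<t$ and $\rho(x)>t$ are the open conditions $G(t,x)>0$ and $G(t,x)<0$. Moreover, $\rho(x)$ is always a root of $p$ or of $p'$. It can pass from one to the other only where they share a root, which is at $x=0$.
\end{example}

The general proof has the same two parts:
\begin{enumerate}
\item Combine $p$ and its derivatives into a function with a single zero, where it changes sign.
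\item Observe that this zero cannot pass from $p$ to a derivative while the resultants are nonzero.
\end{enumerate}

\subsubsection{Our Contributions}

The isolation theorem and the virtual roots are known. What we add is the formula in Definition~\ref{def:G} and the proof based on it, which we have not found in the literature. One univariate induction, comparable in size to the usual proof of Thom's Lemma alone, replaces both of the quoted results. The saving is possible because we use the resultants with the higher derivatives to \emph{construct} the branches. The original proof uses them to fix the signs along branches already supplied by delineability.

\section{An Equation with a Single Solution}

We first build the function $G$ for an arbitrary choice of derivative signs.

\begin{definition}\label{def:G}
Given $\sigma\in\{-1,1\}^d$, let $q_i=\sigma_i\,p^{(i-1)}$ for $i=1,\dots,d$. Set $G_1=q_1$ and, for $i=2,\dots,d$,
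\[
G_i=
\begin{cases}
\min(q_i,G_{i-1}) & \text{if } \sigma_i=\sigma_{i-1}, \text{ in which case } q_i=q_{i-1}',\\
\max(q_i,G_{i-1}) & \text{if } \sigma_i=-\sigma_{i-1}, \text{ in which case } q_i=-q_{i-1}'.
\end{cases}
\]
We write $G_\sigma=G_d$.
\end{definition}

The function $G_\sigma$ is continuous in $(z,x)$, and at every point
\begin{align}
G_\sigma=0\quad&\Longrightarrow\quad p\,p'\cdots p^{(d-1)}=0, \label{eq:a}\\
p=0 \text{ and } \sigma_ip^{(i)}\geq0 \text{ for } i=1,\dots,d\quad&\Longrightarrow\quad G_\sigma=0. \label{eq:b}
\end{align}
Here \eqref{eq:a} holds because the value of $G_\sigma$ is that of some $q_i$. In \eqref{eq:b}, the recursion starts from $0$, and each step takes a minimum with a non-negative number or a maximum with a non-positive one.

\begin{lemma}\label{lem:cross}
On $U=\{a\in\R^n\mid\sigma_dc_d(a)>0\}$ there is a continuous real function $\rho_\sigma$ such that
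\[
\sign G_\sigma(z,a)=\sign\bigl(z-\rho_\sigma(a)\bigr)\qquad\text{for all } z\in\R,\ a\in U.
\]
\end{lemma}

\begin{proof}
Fix $a\in U$, so that each $q_i$ is a nonconstant polynomial in $z$. Write $g\sim h$ when $\sign g=\sign h$ pointwise. We prove by induction on $i$:
\begin{center}
\emph{if $q_i'\geq0$ on an interval $J$, then $G_i\sim z-t$ on $J$ for some $t\in\R$.}
\end{center}
The interval may be unbounded or a single point, and the empty case is trivial.

Since $q_i$ is strictly increasing on $J$, we have $q_i\sim z-s$ on $J$ for some $s\in\R$. Indeed, if $q_i$ has a zero in $J$, take that zero. If $q_i>0$ on $J$, then $J$ is bounded below, as $q_i$ cannot be bounded on a half-line, and we take $s$ to the left of $J$. If $q_i<0$ on $J$, we likewise take $s$ to the right of $J$. This settles $i=1$.

Let $i>1$. If $G_i$ is defined by a minimum, then $q_{i-1}'=q_i\geq0$ on $J\cap[s,\infty)$, so by induction $G_{i-1}\sim z-t$ there for some $t$. Hence
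\[
G_i\sim\min(z-s,\,z-t)=z-\max(s,t)\qquad\text{on } J,
\]
because for $z\geq s$ the signs agree term by term, and for $z<s$ both sides are negative. If $G_i$ is defined by a maximum, then $q_{i-1}'=-q_i\geq0$ on $J\cap(-\infty,s]$, so $G_{i-1}\sim z-t$ there for some $t$. Hence $G_i\sim\max(z-s,z-t)=z-\min(s,t)$ on $J$, both sides being positive for $z>s$. This completes the induction.

As $q_d'=d!\,\sigma_dc_d(a)>0$, we may take $i=d$ and $J=\R$, which gives $\rho_\sigma(a)$. For each $t\in\R$, the subsets $\{\rho_\sigma<t\}=\{G_\sigma(t,\cdot)>0\}$ and $\{\rho_\sigma>t\}=\{G_\sigma(t,\cdot)<0\}$ of $U$ are open. Thus $\rho_\sigma$ is continuous.
\end{proof}

\section{Isolating the Branches}

We now prove the isolation theorem. The vector $(\sign p',\dots,\sign p^{(d)})$ at a real root of $p$ is called the (Thom) \textit{encoding} of that root \citep{cr}. The resultant $\res_z(p,p^{(i)})$ is the determinant of the Sylvester matrix for the degrees $d$ and $d-i$. The rows of this matrix are the coefficient vectors of $z^jp$ for $0\leq j<d-i$ and of $z^jp^{(i)}$ for $0\leq j<d$.

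\begin{theorem}[{\citealp[Theorem 3]{ms}}]\label{thm:main}
Let $p(z,x)$ be a real polynomial of degree $d\geq1$ in $z$. The set
\[
A=\left\{a\in\R^n \,\middle|\, \res_z\bigl(p,p^{(i)}\bigr)(a)\neq0 \text{ for } i=1,\dots,d\right\}
\]
is open, and the following hold on every connected component $C$ of $A$.
\begin{enumerate}
\item[(i)] There are continuous functions $r_1<\dots<r_k$ on $C$, with $k\geq0$, whose values at each $a\in C$ are exactly the real roots of $p(\cdot,a)$.
\item[(ii)] For $1\leq i\leq d$ and $1\leq j\leq k$, the sign $\sigma_{i,j}$ of $p^{(i)}(r_j(a),a)$ is nonzero and independent of $a\in C$.
\item[(iii)] For $a\in C$ and $z\in\R$, we have $z=r_j(a)$ if and only if $p(z,a)=0$ and $\sign p^{(i)}(z,a)=\sigma_{i,j}$ for $i=1,\dots,d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The resultants are polynomials, so $A$ is open. On $A$ we have $c_d\neq0$, since $\res_z(p,p^{(d)})=(d!\,c_d)^d$. Also, over $A$ no root $z$ of $p$ is a root of any $p^{(i)}$ with $1\leq i\leq d$, since $(z^{2d-i-1},\dots,z,1)$ would then lie in the kernel of the Sylvester matrix.

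Take any $a_0\in C$ and any real root $z_0$ of $p(\cdot,a_0)$, and let $\sigma\in\{-1,1\}^d$ be its encoding. Then $\sigma_dc_d$ is positive at $a_0$, hence on all of $C$, so Lemma~\ref{lem:cross} gives a continuous $\rho_\sigma$ on $C$. The sets
\[
F=\{a\in C\mid p(\rho_\sigma(a),a)=0\},\qquad
F'=\{a\in C\mid (p'\cdots p^{(d)})(\rho_\sigma(a),a)=0\}
\]
are closed in $C$. They are disjoint by the first paragraph, and they cover $C$ by \eqref{eq:a}. By \eqref{eq:b} we have $\rho_\sigma(a_0)=z_0$, so $a_0\in F$. Since $C$ is connected, $F=C$ and $F'$ is empty. Thus $\rho_\sigma$ is a root of $p$ throughout $C$, and the derivatives never vanish along it, so they keep the signs $\sigma$. Conversely, by \eqref{eq:b}, a root with encoding $\sigma$ over any $a\in C$ equals $\rho_\sigma(a)$.

So, for each of the finitely many encodings $\sigma$ that occur over $C$, the roots with that encoding form exactly the graph of $\rho_\sigma$ over $C$. These graphs are disjoint, so the difference of any two of the functions has constant nonzero sign on $C$. Listing them in increasing order as $r_1,\dots,r_k$ gives (i), (ii) and (iii).
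\end{proof}

\begin{remark}
After its first paragraph, the proof uses only that the coefficients are continuous, that $c_d\neq0$, and that $p$ shares no \emph{real} root with any of $p',\dots,p^{(d)}$. Under these hypotheses, (i)--(iii) hold over any connected topological space $C$.
\end{remark}

\section{Replacing an Algebraic Function in a Program}

The reformulation of \citet{ms} reads the signs off at one sample point, and their experiments use non-strict inequalities. Relaxing the inequalities is a classical feature of Thom encodings. In our setting it requires no further tool, because \eqref{eq:b} is already non-strict.

\begin{corollary}\label{cor:program}
Let $f$ be a continuous real function on $D\subseteq\R^n$ with $p(f(x),x)=0$ on $D$. Let $S\subseteq A\cap D$ be connected, and let $\sigma$ be the encoding of the root $f(a)$ at one point $a\in S$. Then, for every $x\in D\cap\overline S$ with $c_d(x)\neq0$,
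\[
z=f(x)\quad\Longleftrightarrow\quad p(z,x)=0 \text{ and } \sigma_ip^{(i)}(z,x)\geq0 \text{ for } i=1,\dots,d.
\]
For $x\in S$, the inequalities may be taken strict.
\end{corollary}

\begin{proof}
The continuous functions $\sigma_ip^{(i)}(f(x),x)$ have no zero on $S$ and are positive at $a$. They are therefore positive on $S$ and non-negative on $D\cap\overline S$. So $z=f(x)$ solves the system, and the case $i=d$ gives $\sigma_dc_d(x)>0$. By \eqref{eq:b} and Lemma~\ref{lem:cross}, the system has at most one solution.
\end{proof}

On such a piece of its domain, $f$ can thus be traded for one variable, one polynomial equation, and $d$ polynomial inequalities. The next example needs both a minimum and a maximum.

\begin{example}
Take $f=\sqrt x-\sqrt y$ and $p=z^4-2(x+y)z^2+(x-y)^2$. For this polynomial, $A$ is given by $xy(x-y)(x^2-7xy+y^2)\neq0$ \citep[Example 6]{ms}. Let $S=\{0<y<x<\lambda y\}$, where $\lambda=(7+3\sqrt5)/2$. At the sample point $(4,1)$ we have $f=1$, and the four derivatives take the values $-16,-8,24,24$. Hence $\sigma=(-1,-1,1,1)$ and
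\[
G_\sigma=\min\bigl(p''',\,\max(p'',\,\min(-p',-p))\bigr).
\]
By Corollary~\ref{cor:program}, on the closed cone $0\leq y\leq x\leq\lambda y$ the equation $z=\sqrt x-\sqrt y$ is equivalent to
\[
p=0,\qquad z^3\leq(x+y)z,\qquad 3z^2\leq x+y,\qquad z\geq0.
\]
\end{example}

\section{Discussion and Conclusion}

We have proved the full isolation theorem from the intermediate value theorem, the derivative test for monotonicity, and connectedness. Each branch is defined over the whole component from the start, so nothing has to be continued or glued. Every root belongs to the branch of its own encoding, so no separate argument is needed to exclude new roots. Continuity of the branches and uniqueness of the encodings, which came from two different results in the original proof, both follow from the sign identity in Lemma~\ref{lem:cross}.

Our argument does use the hypothesis on the higher derivatives. It therefore does not reprove the delineability lemma of \citet{strz}, which assumes less. Nor does it change the cost of the reformulation, since $G_\sigma$ appears only in the proof, and the components of $A$ must be computed as before.

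\end{document}
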